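# Private Isotonic Regression by a Single Noisy Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ghazi, Kamath, Kumar and Manurangsi (NeurIPS 2022) proved that isotonic regression over a finite poset $\mathcal X$, with any Lipschitz loss, has a pure differentially private algorithm whose expected excess empirical risk is roughly $\mathrm{width}(\mathcal X)\cdot\log|\mathcal X|/n$. We give a short proof of this theorem with a different algorithm: subtract a random, data-independent bonus from the empirical risk and output the minimizer. The analysis uses no recursion and no composition theorem. It rests on one inequality about dyadic intervals and two elementary properties of the exponential distribution. The same proof allows arbitrary additional constraints on the output, and a variant improves the bound by a logarithmic factor.

## 1 Introduction

Isotonic regression asks for the order-preserving function that best fits a dataset. It goes back to Ayer et al. [1] and Brunk [2], and it is a standard tool for calibrating classifiers [18]. Ghazi, Kamath, Kumar and Manurangsi [12] initiated its study under differential privacy (DP) [9]. This paper gives a simpler proof of their main theorem, the upper bound for general posets.

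Let $(\mathcal X,\le)$ be a finite partially ordered set (*poset*) with $|\mathcal X|\ge 2$. An *antichain* is a set of pairwise incomparable elements, and $\mathrm{width}(\mathcal X)$ is the largest size of an antichain. For $\mathcal Y\subseteq[0,1]$, write $\mathcal F(\mathcal X,\mathcal Y)$ for the set of *monotone* functions $f:\mathcal X\to\mathcal Y$, that is, those with $f(x)\le f(x')$ whenever $x\le x'$.

A loss $\ell:[0,1]^2\to\mathbb R$ is *$L$-Lipschitz* if $|\ell(v,y)-\ell(v',y)|\le L|v-v'|$ for all $v,v',y$. It need not be convex. On a dataset $D=((x_i,y_i))_{i=1}^n\in(\mathcal X\times[0,1])^n$, the *empirical risk* of $f$ is
$$\mathcal L(f;D):=\frac1n\sum_{i=1}^n\ell(f(x_i),y_i).$$
Its *excess empirical risk* is $\mathcal L(f;D)-\mathcal L(f^*;D)$, where $f^*$ minimizes the risk over $\mathcal F(\mathcal X,[0,1])$.

### 1.1 Our Results

**General Posets.** We reprove the following theorem.

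**Theorem 1** (Upper Bound for General Posets; [12, Theorem 1]). *For every finite poset $\mathcal X$, every $L$-Lipschitz loss and every $\varepsilon\in(0,1]$, isotonic regression has an $\varepsilon$-DP algorithm with expected excess empirical risk*
$$O\left(\frac{L\cdot\mathrm{width}(\mathcal X)\cdot\log|\mathcal X|\cdot(1+\log^2(\varepsilon n))}{\varepsilon n}\right).$$

The proof in [12] is the only earlier one we know. It splits the poset recursively, running the exponential mechanism at each node of a binary tree. Each candidate split is scored by solving two range-restricted regression problems, under a loss that is clipped to lower its sensitivity. One must then check that the pieces glue to a monotone function. Privacy comes from parallel and adaptive composition, and utility comes from telescoping the optima of the random subproblems down the tree.

Our proof has none of these steps, because the algorithm minimizes a single perturbed objective. For privacy, we show that a change in one example is offset by a small shift of the noise. For utility, we use that the minimizer loses at most the size of the perturbation. We retain three ideas from [12]: subdividing the range dyadically, scaling the noise to the length of each interval, and counting splits by antichains.

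**Extensions.** A different perturbation, analyzed in the same way, improves Theorem 1 by a factor of order $\min\{\log|\mathcal X|,\log(2+\varepsilon n)\}$. To our knowledge this bound is new.

**Theorem 2** (Sharper Upper Bound). *In the setting of Theorem 1, there is an $\varepsilon$-DP algorithm with expected excess empirical risk*
$$O\left(\frac{L\cdot\mathrm{width}(\mathcal X)\cdot\log(2+\varepsilon n)\cdot\big(\log|\mathcal X|+\log(2+\varepsilon n)\big)}{\varepsilon n}\right).$$

For total orders, [12] also treats piecewise constant, piecewise linear, Lipschitz, convex and concave functions, adapting the recursion to each class. Our risk bounds hold for any class, over any poset.

**Theorem 3** (Arbitrary Constraints). *Fix a nonempty class $\mathcal H\subseteq\mathcal F(\mathcal X,[0,1])$. Theorems 1 and 2 remain true when the output must lie in $\mathcal H$ and the excess risk is measured against $\inf_{h\in\mathcal H}\mathcal L(h;D)$.*

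The lower bounds of [12] and its running times for total orders are separate results, which we do not reprove.

**Organization.** Section 2 defines DP and proves the two facts we need about the noise. Section 3.1 proves Theorem 1, and Section 3.2 proves the two extensions. Section 4 discusses the origins of the technique, and Section 5 lists open questions.

## 2 Background on Differential Privacy

Two datasets are *neighboring* if one is obtained from the other by replacing a single example.

**Definition 4** (Differential Privacy [9]). A randomized algorithm $\mathcal M$ is *$\varepsilon$-DP* if $\Pr[\mathcal M(D)\in S]\le e^{\varepsilon}\Pr[\mathcal M(D')\in S]$ for all neighboring $D,D'$ and all measurable sets $S$ of outputs.

Our algorithms have finitely many possible outputs, so it suffices to check singletons $S$.

**Fact 5.** *Let $Z\in\mathbb R_{\ge0}^d$ have independent exponential coordinates of mean $\beta$.*

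1. *For every measurable $E\subseteq\mathbb R^d_{\ge0}$ and every $s\in\mathbb R^d_{\ge0}$, we have $\Pr[Z\in E+s]=e^{-\|s\|_1/\beta}\Pr[Z\in E]$.*
2. *The maximum of any $N$ fixed coordinates has expectation at most $\beta(1+\ln N)$.*

*Proof.* The density on $\mathbb R^d_{\ge0}$ is proportional to $e^{-\sum_j z_j/\beta}$, which gives the first claim. By a union bound, the expected maximum is at most $\int_0^\infty\min\{1,Ne^{-r/\beta}\}\,dr=\beta(1+\ln N)$. ∎

## 3 DP Isotonic Regression over General Posets

### 3.1 An Algorithm

We attach the noise to the level sets of a function. If two functions are far apart at a point $x$, then a coarse dyadic threshold separates their values there. Their level sets at that threshold therefore differ. By weighting coarse thresholds more heavily, we can hide the effect of an example at $x$ on the comparison between the two functions.

Let $T:=\lceil\log_2(1+\varepsilon n)\rceil$. We use three finite sets.

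- $\mathcal G$ is the set of monotone functions from $\mathcal X$ to the *grid* $\{0,2^{-T},\dots,1-2^{-T}\}$.
- $\mathcal I$ is the set of dyadic intervals $[j2^{-t},(j+1)2^{-t})\subseteq[0,1)$ with $0\le t<T$. Each point of $[0,1)$ lies in exactly $T$ of them, so their lengths satisfy $\sum_{I\in\mathcal I}|I|=T$.
- $\mathcal U$ is the set of *up-sets* of $\mathcal X$, that is, sets $U$ such that $x\in U$ and $x\le x'$ imply $x'\in U$.

For $f\in\mathcal G$ and $I\in\mathcal I$, define the up-set
$$U_I(f):=\{x\in\mathcal X: f(x)\ge\text{the midpoint of }I\}.$$
For $z\in\mathbb R_{\ge0}^{\mathcal I\times\mathcal U}$, define the *bonus* and the *score* of $f$ by
$$B_z(f):=L\sum_{I\in\mathcal I}|I|\cdot z_{I,U_I(f)},\qquad \mathrm{score}_{D,z}(f):=n\mathcal L(f;D)-B_z(f).$$

> **Algorithm 1.** DP isotonic regression by one noisy minimization.
>
> 1. Draw $Z\in\mathbb R_{\ge0}^{\mathcal I\times\mathcal U}$ with independent exponential coordinates of mean $2T/\varepsilon$.
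> 2. Return the $\hat f\in\mathcal G$ that minimizes $\mathrm{score}_{D,Z}$, breaking ties by a fixed order on $\mathcal G$.

*Proof of Theorem 1.* We first claim that for all $f,g\in\mathcal G$ and $x\in\mathcal X$,
$$|f(x)-g(x)|\ \le\sum_{I\in\mathcal I:\ f(x)\in I}|I|\cdot\mathbf 1[U_I(f)\ne U_I(g)].\tag{1}$$
Suppose $f(x)\ne g(x)$, and let $I$ be the shortest interval in $\mathcal I$ containing both values. Each half of $I$ either belongs to $\mathcal I$ or contains only one grid point, so the two values lie in different halves. Thus $x$ belongs to exactly one of $U_I(f)$ and $U_I(g)$. Since $|f(x)-g(x)|\le|I|$, this proves (1).

**Privacy Analysis.** Fix an output $f\in\mathcal G$, and let $D'$ be obtained from $D$ by replacing $(x,y)$ with $(x',y')$. Define a shift $s$ by
$$s_{I,U_I(f)}:=\mathbf 1[f(x)\in I]+\mathbf 1[f(x')\in I]\qquad(I\in\mathcal I),$$
with all other coordinates zero. Then $\|s\|_1=2T$. For every $g\in\mathcal G$, applying (1) at $x$ and at $x'$ gives
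$$
\begin{aligned}
B_s(f)-B_s(g)&=L\sum_{I\in\mathcal I}|I|\cdot s_{I,U_I(f)}\cdot\mathbf 1[U_I(f)\ne U_I(g)]\\
&\ge L|f(x)-g(x)|+L|f(x')-g(x')|.
\end{aligned}\tag{2}
$$
Consider the margin $\mathrm{score}_{D,z}(g)-\mathrm{score}_{D,z}(f)$. Replacing $z$ by $z+s$ raises it by exactly $B_s(f)-B_s(g)$. Since $\ell$ is $L$-Lipschitz, replacing $D$ by $D'$ lowers it by at most the last line of (2). So no margin decreases when we make both replacements.

Let $E$ be the set of noise vectors for which the algorithm returns $f$ on $D$. We have shown that it returns $f$ on $D'$ whenever $Z\in E+s$. By Fact 5,
$$\Pr[\hat f=f\text{ on }D']\ \ge\ \Pr[Z\in E+s]\ =\ e^{-\varepsilon}\Pr[\hat f=f\text{ on }D].$$

**Utility Analysis.** Round $f^*$ down to the grid to obtain $\bar f\in\mathcal G$. This raises $n\mathcal L$ by at most $nL2^{-T}\le L/\varepsilon$. The score of $\hat f$ is at most that of $\bar f$, and $B_Z(\bar f)\ge0$. Hence
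$$n\mathcal L(\hat f;D)-n\mathcal L(f^*;D)\ \le\ \frac L\varepsilon+B_Z(\hat f).\tag{3}$$
By Fact 5,
$$\mathbb E\,B_Z(\hat f)\ \le\ L\sum_{I\in\mathcal I}|I|\cdot\mathbb E\max_{U\in\mathcal U}Z_{I,U}\ \le\ \frac{2LT^2}{\varepsilon}\,(1+\ln|\mathcal U|).$$
An up-set is determined by its minimal elements, which form an antichain. So $|\mathcal U|\le(|\mathcal X|+1)^{\mathrm{width}(\mathcal X)}$, and the expected excess empirical risk is at most
$$\frac{L}{\varepsilon n}\Big(1+2T^2\big(1+\mathrm{width}(\mathcal X)\ln(|\mathcal X|+1)\big)\Big).$$
Since $T^2=O(1+\log^2(\varepsilon n))$, the theorem follows. ∎

**Running Time.** Theorem 1 makes no claim about running time, but we note that $\mathcal G$ need not be enumerated. Let $K=2^T=O(n)$. For $1\le k<K$, exactly one interval $I_k\in\mathcal I$ has midpoint $k/K$. Setting $V_k=U_{I_k}(f)$ identifies $\mathcal G$ with the nested sequences of up-sets $V_1\supseteq\dots\supseteq V_{K-1}$. Up to a term independent of $f$, the score is $\sum_k c_k(V_k)$, where
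$$c_k(V):=\sum_{i:\,x_i\in V}\Big(\ell\big(\tfrac kK,y_i\big)-\ell\big(\tfrac{k-1}K,y_i\big)\Big)-L\,|I_k|\,Z_{I_k,V}.$$
Dynamic programming over the pairs $(k,V)$ finds a minimizer with $\mathrm{poly}(n,|\mathcal U|)$ arithmetic operations. For a total order, $|\mathcal U|=|\mathcal X|+1$.

### 3.2 Extensions

Algorithm 1 pays a factor of $\log|\mathcal X|$ at each of the $T$ scales. To pay it only once, we replace the sets $U_I(f)$ by labels that locate the level sets more precisely as $I$ shrinks. We use Dilworth's theorem [6], which states that a finite poset of width $w$ can be partitioned into $w$ *chains* (totally ordered subsets).

*Proof of Theorem 2.* Keep $T$ and $\mathcal G$ as above, and fix a partition of $\mathcal X$ into $w=\mathrm{width}(\mathcal X)$ chains. Let $\mathcal J$ be the set of dyadic subintervals of $[0,1)$ with lengths $2^{-1},\dots,2^{-T}$, and let $b:=\lceil\log_2(|\mathcal X|+1)\rceil$.

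For a chain $C$ of the partition, $f\in\mathcal G$ and $u\in[0,1)$, write the count
$$r_C(f,u):=|\{a\in C:f(a)>u\}|$$
as a $b$-bit string, most significant bit first. For $I\in\mathcal J$, the *label* $\lambda_{C,I}(f)$ is the longest common prefix of the strings $r_C(f,u)$, $u\in I$.

Run Algorithm 1 with the bonus
$$B_z(f):=4L\sum_C\sum_{I\in\mathcal J}|I|\cdot z_{C,I,\lambda_{C,I}(f)}.$$
The noise now has one coordinate for each chain, interval and binary string of length at most $b$. These coordinates are independent exponentials of mean $\beta:=4T/\varepsilon$.

**Privacy Analysis.** For a grid point $v$, let $\mathcal N(v)\subseteq\mathcal J$ contain, for each length, the leftmost interval inside $[v,1)$ and the rightmost interval inside $[0,v)$, when these exist. Then $|\mathcal N(v)|\le2T$. In place of (1), we claim that for $f,g\in\mathcal G$ and $x\in C$,
$$|f(x)-g(x)|\ \le\ 4\sum_{I\in\mathcal N(f(x))}|I|\cdot\mathbf 1[\lambda_{C,I}(f)\ne\lambda_{C,I}(g)].\tag{4}$$

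Suppose $f(x)\ne g(x)$, and let $J:=[\min\{f(x),g(x)\},\max\{f(x),g(x)\})$. Among the longest members of $\mathcal J$ contained in $J$, let $I$ be the one closest to $f(x)$. Then $I\in\mathcal N(f(x))$. Also $|J|<4|I|$, because $J$ contains no dyadic interval of length $2|I|$.

It remains to show that the labels at $I$ differ. This statement is symmetric in $f$ and $g$, so assume $f(x)<g(x)$. With $k:=|\{a\in C:a>x\}|$, monotonicity gives
$$r_C(f,u)\le k<r_C(g,u')\qquad\text{for all }u,u'\in I.\tag{5}$$
Suppose both labels equal $p$. If $p$ has length $b$, then all these counts are equal, contradicting (5). Otherwise some count of $f$ begins with $p1$ and some count of $g$ begins with $p0$, again contradicting (5). This proves (4).

Now fix an output $f$, and suppose an example at $x\in C$ is replaced by one at $x'\in C'$. Starting from $s=0$, add $1$ to coordinate $(C,I,\lambda_{C,I}(f))$ for each $I\in\mathcal N(f(x))$. Then add $1$ to coordinate $(C',I,\lambda_{C',I}(f))$ for each $I\in\mathcal N(f(x'))$. We have $\|s\|_1\le4T=\varepsilon\beta$, and (4) gives
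$$B_s(f)-B_s(g)\ge L|f(x)-g(x)|+L|f(x')-g(x')|\qquad(g\in\mathcal G).$$
This is the inequality in (2), so $\varepsilon$-DP follows as before.

**Utility Analysis.** Inequality (3) still holds, so we only need to bound the bonus. For $u\in[0,1)$, let $I_1(u)\supset\dots\supset I_T(u)$ be the members of $\mathcal J$ containing $u$. Let $\mathcal P$ be the set of sequences $p=(p_1,\dots,p_T)$ of binary strings of length at most $b$ in which each string is a prefix of the next. For any $f$ and $C$, the labels of $I_1(u),\dots,I_T(u)$ form such a sequence. Writing $|I|=\int_0^1\mathbf 1[u\in I]\,du$, we obtain
$$B_Z(\hat f)\ \le\ 4L\sum_C\int_0^1\max_{p\in\mathcal P}\ \sum_{t=1}^TZ_{C,I_t(u),p_t}\ du.$$

A member of $\mathcal P$ is specified by one $b$-bit string and $T$ nondecreasing lengths in $\{0,\dots,b\}$. Thus $|\mathcal P|\le2^b\binom{b+T}{T}\le2^{2b+T}$.

Fix $C$ and $u$, and call the inner sum $S_p$. It is a sum of $T$ independent exponentials of mean $\beta$, so $\mathbb E\,e^{S_p/(2\beta)}=2^T$. By Jensen's inequality,
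$$\mathbb E\max_{p\in\mathcal P}S_p\ \le\ 2\beta\ln\big(|\mathcal P|\cdot 2^T\big)\ \le\ 3\beta(b+T).$$
By (3), the expected excess empirical risk is at most $\frac{L}{\varepsilon n}\big(1+48\,wT(b+T)\big)$, as required. ∎

*Proof of Theorem 3.* For $h\in\mathcal H$, let $\bar h\in\mathcal G$ be $h$ rounded down to the grid. Run either algorithm with the minimization restricted to $\{\bar h:h\in\mathcal H\}$. Then output a member of $\mathcal H$ that rounds to $\hat f$, chosen by a rule fixed in advance.

The privacy analysis compares two candidates at a time, so it applies to any fixed nonempty subset of $\mathcal G$. The final step does not use the data. Inequality (3) holds with any $h\in\mathcal H$ in place of $f^*$, and the bounds on the bonus are unchanged. The final step adds at most $L2^{-T}\le L/(\varepsilon n)$ to the risk. ∎

## 4 Additional Related Work

Algorithm 1 is a form of objective perturbation, introduced for convex problems by Chaudhuri, Monteleoni and Sarwate [5]. Shifting the noise so that the winner stays the winner is the standard analysis of report-noisy-max [11]; see [7] for the version with exponential noise. The same device appears in Kalai and Vempala's analysis of follow-the-perturbed-leader [14].

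The closest uses of this argument that we know are by Neel, Roth and Wu [17] and by Neel, Roth, Vietri and Wu [16], who apply it to private non-convex optimization over discrete sets. Their error bounds are polynomial in the size of a separator set and in the ambient dimension, respectively. Our contribution is the choice of perturbation, for which (1) gives a shift of size only $2T$ while the expected bonus remains small.

Noise indexed by dyadic intervals is familiar from private continual counting [4, 10]. Bounding a maximum one scale at a time is the idea of chaining [8], which has also been used algorithmically in online learning [3]. For the related problem of releasing many quantiles, Kaplan, Schnapp and Stemmer [15] use a recursive splitting similar to that of [12]. Imola et al. [13] obtain smaller error for that problem using continual counting.

## 5 Conclusions

The upper bound for private isotonic regression over posets follows from one perturbed minimization, and the same argument yields a sharper bound and handles arbitrary constraints. Two questions remain.

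First, on total orders our implementation of Algorithm 1 takes time polynomial in $n$ and $|\mathcal X|$. The recursive algorithm of [12] is faster, taking time $\tilde O(n\log|\mathcal X|)$ for the absolute and squared losses. Can the bound of Theorem 2 be attained in that time?

Second, we do not know whether the remaining factors of $\log(\varepsilon n)$ in Theorem 2 are necessary.

## References

[1] M. Ayer, H. D. Brunk, G. M. Ewing, W. T. Reid, and E. Silverman. An empirical distribution function for sampling with incomplete information. *Ann. Math. Stat.*, 1955.

[2] H. D. Brunk. Maximum likelihood estimates of monotone parameters. *Ann. Math. Stat.*, 1955.

[3] N. Cesa-Bianchi, P. Gaillard, C. Gentile, and S. Gerchinovitz. Algorithmic chaining and the role of partial feedback in online nonparametric learning. In *COLT*, 2017.

[4] T.-H. H. Chan, E. Shi, and D. Song. Private and continual release of statistics. *ACM Trans. Inf. Syst. Secur.*, 2011.

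[5] K. Chaudhuri, C. Monteleoni, and A. D. Sarwate. Differentially private empirical risk minimization. *JMLR*, 2011.

[6] R. P. Dilworth. A decomposition theorem for partially ordered sets. *Ann. Math.*, 1950.

[7] Z. Ding, D. Kifer, S. M. Saghaian N. E., T. Steinke, Y. Wang, Y. Xiao, and D. Zhang. The permute-and-flip mechanism is identical to report-noisy-max with exponential noise. arXiv:2105.07260, 2021.

[8] R. M. Dudley. The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *J. Funct. Anal.*, 1967.

[9] C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. In *TCC*, 2006.

[10] C. Dwork, M. Naor, T. Pitassi, and G. N. Rothblum. Differential privacy under continual observation. In *STOC*, 2010.

[11] C. Dwork and A. Roth. The algorithmic foundations of differential privacy. *Found. Trends Theor. Comput. Sci.*, 2014.

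[12] B. Ghazi, P. Kamath, R. Kumar, and P. Manurangsi. Private isotonic regression. In *NeurIPS*, 2022. arXiv:2210.15175.

[13] J. Imola, F. Boninsegna, H. Keller, A. Aamand, A. Roy Chowdhury, and R. Pagh. Differentially private quantiles with smaller error. arXiv:2505.13662, 2025.

[14] A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *J. Comput. Syst. Sci.*, 2005.

[15] H. Kaplan, S. Schnapp, and U. Stemmer. Differentially private approximate quantiles. In *ICML*, 2022. arXiv:2110.05429.

[16] S. Neel, A. Roth, G. Vietri, and Z. S. Wu. Oracle efficient private non-convex optimization. In *ICML*, 2020. arXiv:1909.01783.

[17] S. Neel, A. Roth, and Z. S. Wu. How to use heuristics for differential privacy. In *FOCS*, 2019.

[18] B. Zadrozny and C. Elkan. Transforming classifier scores into accurate multiclass probability estimates. In *KDD*, 2002.
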